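# Estimation of the volatility persistence in the presence of a rough factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-factor model
$$dY_t=\sigma_t\,dB_t,\qquad \log\sigma_t^2=F(X_t,Z_t),$$
where $B$ is a Brownian motion and $X$, $Z$ are fractional Brownian motions with Hurst parameters $h\le1/4$ and $H>1/2$. The three processes are independent, and the link $F$ is smooth with $\partial_xF>0$. The data are $Y_{i/n}$, $i=0,\dots,n$, and the target is the persistence parameter $H$. If $F$ is a function of a single index $x+\psi(z)$, no consistent estimator exists. If instead $\partial_x(\partial_zF/\partial_xF)\ne0$ almost everywhere, we estimate $H$, without knowing $F$ or $h$, at the rate
$$n^{-1/((2h+1)(4H+2))},$$
and we prove a matching minimax lower bound. For analytic links, the two cases are exhaustive.

*Keywords:* Long memory; Rough volatility; High frequency data; Mixed fractional Brownian motion; Volatility of volatility; Minimax rates

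## 1. Introduction

### 1.1. Persistence and roughness

Comte and Renault [7] described the long memory of volatility by a fractional Brownian motion (fbm) with $H>1/2$. Rosenbaum [15] proved that $H$ can be learned from $n$ prices on a fixed time interval, even when the volatility is an unknown function of the fractional factor. The optimal rate is $n^{-1/(4H+2)}$. Gatheral, Jaisson and Rosenbaum [8] later found that volatility behaves at short scales like an fbm with Hurst parameter near $0.1$. The same rate formula was then established in the rough case by Chong, Hoffmann, Liu, Rosenbaum and Szymanski [5,6]; see also Szymanski [16].

All these procedures measure local regularity. When volatility is rough, they return its roughness and say nothing about its persistence; see [5, Remark 2.1]. Yet empirical studies find both features, and they rely on long time spans to measure the second; see Bennedsen, Lunde and Pakkanen [2] and Bennedsen, Christensen and Christensen [1].

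There is a known obstruction on a fixed interval. Let $X$ and $Z$ be independent fbms with parameters $h$ and $H>h+1/4$. By results of Cheridito [3] and van Zanten [17], $X+Z$ and $X$ have equivalent laws on bounded intervals. For $h\le1/4$, this covers every $H>1/2$. It thus appears that a rough factor puts an end to the program of [15].

We show that, among analytic links, this obstruction affects only those that are additive up to a change of variables. For the others, persistence can still be estimated on a fixed interval at a polynomial rate, and we determine the optimal rate.

### 1.2. A diffusion model with a rough and a persistent factor

Let $B$ be a Brownian motion, $X$ a standard fbm with parameter $h\in(0,1/4]$, and $Z$ a standard fbm with parameter $H\in(1/2,1)$. The three processes are independent. We set
$$Y_t=y_0+\int_0^t\sigma_s\,dB_s,\qquad \log\sigma_t^2=F(X_t,Z_t),\qquad t\in[0,1].\tag{1}$$
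Scales and initial values of the factors are absorbed in the unknown function $F$. Writing partial derivatives as subscripts, define
$$J=F_xF_{xz}-F_zF_{xx}=F_x^2\,\partial_x(F_z/F_x).$$

**Assumption A.** $F\in C^\infty(\mathbb R^2)$ and $F_x>0$.

**Assumption B.** The set $\{J=0\}$ has Lebesgue measure zero.

Under Assumption A, $J\equiv0$ means that $F_z/F_x=\psi'(z)$ for a smooth $\psi$ with $\psi(0)=0$. Equivalently,
$$F(x,z)=F(x+\psi(z),0).\tag{2}$$
We call such links *single-index*. The model $\sigma^2=e^{X+Z}$ is single-index, whereas $\sigma^2=e^X+e^Z$ satisfies Assumption B. More generally, Assumptions A and B hold for every superposition $\sigma^2=\varphi_1(X)+\varphi_2(Z)$ of positive analytic functions with $\varphi_1'>0$ and $\varphi_2$ non-constant. Indeed, $F_z/F_x=\varphi_2'/\varphi_1'$, and $\varphi_1$ cannot be affine.

### 1.3. Statistical model and results

The data are $Y^n=(Y_{i/n})_{0\le i\le n}$, with $n$ a power of two. The parameter is $\theta=(h,H,F)$, and $C^\infty(\mathbb R^2)$ carries the topology of locally uniform convergence of all derivatives. Put
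$$v_n(h,H)=n^{-1/((2h+1)(4H+2))}.$$

**Theorem 1.** *Let $\Theta$ be a compact subset of $(0,1/4]\times(1/2,1)\times C^\infty(\mathbb R^2)$ on which Assumptions A and B hold. The estimator $\widehat H_n$ of Section 2.2 satisfies*
$$\lim_{C\to\infty}\ \sup_n\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big[|\widehat H_n-H|>Cv_n(h,H)\big]=0 .$$
*It depends on $\Theta$ only through bounds $h\ge h_->0$ and $H\le H_+<1$.*

The rate cannot be improved near any parameter, even if $h$ is known and $F$ is known up to the scale of $Z$. Let $F^\lambda(x,z)=F(x,\lambda z)$.

**Theorem 2.** *Fix $h\in(0,1/4]$, $H\in(1/2,1)$ and $F$ satisfying Assumption A. There is $c>0$ such that, for every neighborhood $\mathcal U$ of $(H,1)$,*
$$\liminf_{n\to\infty}\ \inf_{T}\ \sup_{(H',\lambda)\in\mathcal U}\ \mathbb P_{h,H',F^\lambda}\big[|T-H'|\ge c\,v_n(h,H')\big]\ge\tfrac14,$$
*where $T$ ranges over all estimators based on $Y^n$.*

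**Theorem 3.** *Fix $h\in(0,1/4]$ and a single-index $F$ satisfying Assumption A. The law of $(Y_t,\sigma_t)_{t\in[0,1]}$ is continuous in $H\in(1/2,1)$ for the total variation distance. Hence no estimator is consistent over a non-degenerate interval of values of $H$, even if $h$ and $F$ are known.*

An analytic function vanishes either identically or on a null set, so we obtain a dichotomy.

**Corollary 1.** *In model (1), let $F$ be analytic with $F_x>0$. Then $H$ can be estimated consistently if and only if $F$ is not single-index.*

### 1.4. Discussion

• The rate is that of [15] with $n$ replaced by $n^{1/(2h+1)}$, which is the number of increments of the rough factor that the prices can resolve. The sizes of these increments depend on $Z$, so they play the role that returns play in [15]. The cost of roughness vanishes as $h\to0$. For $h=0.1$ and $H=0.7$, the exponent is $0.174$, against $0.208$ without a rough factor.

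• For directly observed sums of independent fbms, Mies and Podolskij [11] estimate the larger Hurst parameter when $H-h<1/4$. Chong, Delerue and Mies [4] pass this barrier, for $h=1/2$, when the two components are correlated. Our factors are independent and latent, and the information comes from the nonlinearity of $F$. For linear $\psi$, the impossibility statement of Theorem 3 follows from [17].

• We use several earlier ideas. Ratios of energy levels, and the separate treatment of low and high frequencies in the lower bound, come from Gloter and Hoffmann [9] and from [15]. Squared differences of spot estimators are a standard measure of the volatility of volatility; see Vetter [18] and [5]. Iterated and multiscale bias corrections appear in [5,6,16]. Gaussian integration by parts was applied to weighted variations by Nourdin, Nualart and Tudor [13], and to scores by Gobet [10]. The main new ingredient is a determinant that removes the rough factor to high order without estimating $F$.

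• We do not treat leverage, microstructure noise or $h>1/4$. The estimator is built to attain the rate, and we make no claim about its finite-sample performance. As in [15], reading $H$ as a memory parameter relies on the model, in which one exponent governs $Z$ at all scales.

### 1.5. Organization of the paper

Section 2 constructs the estimator and Section 3 states three propositions. The first two are proved in Sections 4 and 5, and they yield Theorem 1 in Section 6. Sections 7 and 8 prove Theorems 2 and 3.

## 2. Estimation strategy

### 2.1. Preliminaries

Let $y_i=\log\big(n(Y_{(i+1)/n}-Y_{i/n})^2\big)-\mathbb E[\log B_1^2]$. Then
$$y_i=\log\Big(n\int_{i/n}^{(i+1)/n}e^{F(X_t,Z_t)}dt\Big)+\varepsilon_i,\tag{3}$$
where the $\varepsilon_i$ are i.i.d., centered, independent of $(X,Z)$, and have all moments.

We call the numbers $2^{-k}$ dyadic. Cut $[0,1]$ into *blocks* of dyadic length $\delta$. On block $j$, let $m_j$ be the mean of the $y_i$, and let $d_j$ be their mean on the first half minus their mean on the second half. Set $q_j=d_j^2$.

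The following heuristic motivates the construction. Take $\delta\asymp n^{-1/(2h+1)}$. Then $m_j$ approximates $\log\sigma^2$, and $\delta^{-2h}q_j$ measures an affine function of $F_x^2(X,Z)$ with an error of order one. Since $F_x>0$, we can express $F_x^2$ as a function of $(\log\sigma^2,Z)$, and its derivative in $Z$ is then $2J$. So we expect a regression
$$\delta^{-2h}q_j\approx\Gamma(m_j,Z_{j\delta})+\text{noise},$$
with $1/\delta$ observations and an unknown $\Gamma$.

Over a time $\ell$, the first argument of $\Gamma$ moves by $\ell^h$, which swamps the movement $\ell^H$ of the second. However, the first argument is observed. We can therefore eliminate every polynomial in $m_j$ by taking a determinant.

### 2.2. Construction of an estimator

#### 2.2.1. The energy levels

Fix an integer $p$ with $(p+1)h_-\ge3/2$, and put $K=p(p+1)$. Fix a power of two $L\ge2p+4$ and a dyadic $\tau<1/(4L)$, small enough for Proposition 1 below. Define the disjoint *cells*
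$$C_b^\pm=b/L\pm[\tau,2\tau]\subset[0,1],\qquad b=1,\dots,2p+3.$$

Cut $[0,1]$ into *windows* $I$ of dyadic length $\ell\ge\delta/\tau$, and identify each window affinely with $[0,1]$. Each cell is then a union of blocks. Let $u_j\in[0,1]$ be the position of the left end of block $j$ in its window.

Let $\Delta_I^\pm$ be the determinant of order $2p+3$ whose row $b$ is the average, over the blocks in $C_b^\pm$, of
$$(q_j,\ 1,m_j,\dots,m_j^p,\ u_j,u_jm_j,\dots,u_jm_j^p).\tag{4}$$
Let $d_I$ be defined like $d_j$, on the window $I$. Our energy levels are
$$V(\ell)=\ell\sum_Id_I^2,\qquad Q_\delta(\ell)=\ell\sum_I\Delta_I^+\Delta_I^- .$$
The columns containing $u_j$ remove the local slope of $Z$. Using two disjoint families of cells avoids the bias due to the variance of the noise.

#### 2.2.2. Choice of the scales and extrapolation

Write $[x]=2^{\lfloor\log_2x\rfloor}$ and $\ell_0=[n^{-1/5}]$. Define successively
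$$h_0=\tfrac12\log_2\frac{V(2\ell_0)}{V(\ell_0)},\qquad \hat\delta=[n^{-1/(2h_0+1)}],$$
$$H_0=\tfrac12\log_2\Big|\frac{Q_{\hat\delta}(2\ell_0)}{Q_{\hat\delta}(\ell_0)}\Big|-Kh_0,\qquad \hat\ell=[\hat\delta^{1/(2H_0+1)}].$$
For a function $f$ of the scale, let $(\mathsf Sf)(\ell)=f(2\ell)$ and
$$f_{s,k}=\prod_{i=1}^p(\mathsf S-2^{s+ik})f,\qquad \mathsf R(f;s,k)=\tfrac12\log_2\Big|\frac{f_{s,k}(2\hat\ell)}{f_{s,k}(\hat\ell)}\Big| .$$
For $i=0,\dots,p-1$, set
$$h_{i+1}=\mathsf R(V;2h_i,h_i),\qquad H_{i+1}=\mathsf R(Q_{\hat\delta};2H_i+2Kh_i,h_i)-Kh_{i+1}.$$
The estimator $\widehat H_n$ is the projection of $H_p$ on $[1/2,1]$. If some step is undefined, we set $\widehat H_n=1/2$.

## 3. The behavior of the energy levels

It suffices to work with links that satisfy global bounds.

**Assumption C.** $F$ is smooth, each of its derivatives of order at least one is bounded, and $\inf F_x>0$.

Indeed, let $\chi$ be smooth, equal to the identity on $[-R,R]$, with $0\le\chi'\le1$ and $\chi'$ compactly supported. Under Assumption A, the function
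$$F(\chi(x),\chi(z))+x-\chi(x)\tag{5}$$
agrees with $F$ on $[-R,R]^2$ and satisfies Assumption C. The bounds are uniform over compact sets of links.

### 3.1. Upper bound

Let $D^\pm$ be the determinant whose row $b$ is the average over $u\in C_b^\pm$ of
$$(Z_u,\ 1,X_u,\dots,X_u^p,\ u,uX_u,\dots,uX_u^p).$$

**Proposition 1** (*Choice of the cells*). *For $\tau$ small enough, $\mathbb E[D^+D^-]$ is bounded below by a positive constant over $(h,H)\in[h_-,1/4]\times[1/2,H_+]$.*

Write $\nabla f=2\int_0^{1/2}f-2\int_{1/2}^1f$ and $A_h=\mathbb E[(\nabla X)^2]>0$.

**Proposition 2** (*Scaling property*). *Let Assumption C hold. Suppose that $C_0^{-1}\le n\delta^{2h+1}\le C_0$ and $\delta\le C_0\ell^{2H+1}$, and that the energy levels are defined. Then*
$$V(\ell)=\ell^{2h}\Big(\sum_{i=0}^p\alpha_i\ell^{ih}+r_\ell\Big),\qquad Q_\delta(\ell)=\delta^{4h}\ell^{2H+2Kh}\Big(\sum_{i=0}^p\beta_i\ell^{ih}+r'_\ell\Big),$$
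*with $\|r_\ell\|_2+\|r_\ell'\|_2\le C\ell^{1/2}$. The random variables $\alpha_i,\beta_i$ are bounded by $C$ and do not depend on $\ell$. Up to errors bounded by $C\delta^h$,*
$$\alpha_0=A_h\int_0^1F_x^2(X_t,Z_t)\,dt,\qquad \beta_0=4A_h^2\,\mathbb E[D^+D^-]\int_0^1(J^2F_x^{2K})(X_t,Z_t)\,dt .$$
*The constant $C$ depends only on $C_0,p,L,\tau$, the bounds in Assumption C, and a compact subset of $[h_-,1/4]\times(1/2,1)$ containing $(h,H)$.*

### 3.2. Lower bound

We write $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

**Proposition 3** (*Distance in total variation*). *Let Assumption C hold. Let $Z^0,Z^1$ be continuous, centered, jointly Gaussian processes, independent of $(X,B)$. Assume that $Z^i_0=0$ and $\|Z^i_t-Z^i_s\|_2\le|t-s|^{1/2}$. Put*
$$\phi=Z^1-Z^0,\qquad \varpi(a)=\sup_{|t-s|\le a}\|\phi_t-\phi_s\|_2,\qquad \delta=[n^{-1/(2h+1)}].$$
*If $P^n_i$ is the law of $Y^n$ when $Z$ is replaced by $Z^i$, then*
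$$d_{TV}(P^n_0,P^n_1)\le C\Big(\delta^{-1/2}\varpi(1)+\sum_{a\text{ dyadic},\ \delta\le a\le1}a^{-h-1/2}\varpi(a)\Big),$$
*where $C$ depends only on $h$ and $F$.*

The corresponding bound in [15, Proposition 5] carries a factor $n^{1/2}$. The gain here comes from absorbing most of the perturbation into the rough factor.

## 4. Proof of Proposition 1

Let $D$ be the determinant in which the average over $C_b^\pm$ is replaced by the value at $b/L$. By Hölder's inequality, $\|D^\pm-D\|_2\le C\tau^{h_-}$. Since $\mathbb E[D^2]$ is continuous in $(h,H)$, it suffices to show that it is positive.

The vector $(X_{b/L},Z_{b/L})_b$ has a density, so we only need $D$ to be a non-zero polynomial in its coordinates $(x_b,z_b)$. Take $x_{2i-1}=x_{2i}=i$ for $1\le i\le p+1$. Suppose that polynomials $f,g$ of degree at most $p$ satisfy $f(x_b)+(b/L)g(x_b)=0$ for all $b$. Then both vanish at $1,\dots,p+1$, so $f=g=0$. The last $2p+2$ columns are therefore linearly independent, and we can choose $(z_b)$ outside their span. ∎

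## 5. Proof of Proposition 2

### 5.1. Notation

Constants, including those hidden in $\lesssim$, depend only on the quantities listed in Proposition 2. We write $U=O(a)$ if $\|U\|_r\le C_ra$ for every finite $r$. A function is *regular* if it and each of its derivatives are bounded by such constants. Finite sums have a bounded number of terms. Taylor expansions are of order $p$ unless written out. We put $\langle k\rangle=1+|k|$.

Let $M=\ell/\delta$ and $\eta=\ell^{H-h}$. Since $h\le1/4$ and $H>1/2$, the hypotheses give
$$M^{-1/2}\lesssim\ell^H,\quad \delta^{1/2}\lesssim\ell^{H+1/2},\quad \delta^{H-h}\lesssim\ell^{1/2},\quad \eta\le\ell^{1/4},\quad \ell^{(p+1)h}\le\ell^{3/2}.\tag{6}$$

Let $\nu$ be the probability law with density proportional to $(s(1-s))^{-h-1/2}$ on $(0,1)$. We use the classical identity
$$\int_0^1|u-s|^{2h}(s(1-s))^{-h-1/2}ds=\frac{\pi}{\cos\pi h},\qquad u\in[0,1].\tag{7}$$
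See [12] for $-1/2<h<0$. Both sides are analytic in the strip $|\mathrm{Re}\,h|<1/2$, so (7) holds in our range.

For an interval $I=[t,t+a]$, define the *levels* $\mu_I=\int X_{t+as}\,\nu(ds)$ and $z_I=Z_t$. For $u\in[0,1]$, put
$$X^I_u=a^{-h}(X_{t+au}-\mu_I),\qquad Z^I_u=a^{-H}(Z_{t+au}-z_I),\qquad \mathring Z^I_u=Z^I_u-uZ^I_1 .$$
The laws of these processes do not depend on $I$. By (7), $\kappa=\mathrm{Var}(X^I_u)$ does not depend on $u$. We denote the Gaussian spaces they span by $\mathcal X_I,\mathcal Z_I,\mathring{\mathcal Z}_I$. For the $j$-th interval of a partition, we replace the index $I$ by $j$.

For Gaussian spaces $\mathcal A,\mathcal A'$, let $\rho(\mathcal A,\mathcal A')$ be the supremum of the correlations between their elements. For a variable $U$, let $\rho(\mathcal A,U)$ be the norm of its projection on $\mathcal A$.

A *local polynomial* on $I$ is an $O(1)$ polynomial of bounded degree in $X^I$, $Z^I$ and the $\varepsilon_i$ attached to $I$. Polynomials are understood in the sense of Wiener chaos, so integrals of monomials are allowed. Along a partition, we use the same functional on every interval.

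### 5.2. Technical lemmas

**Lemma 1.** *Let $I_j=[ja,(j+1)a]\subset[0,1]$ and $t\in[0,1]$.*

(i) *We have $\rho(\mathcal X_j,\mathcal X_k)\lesssim\langle j-k\rangle^{2h-2}$, $\rho(\mathcal Z_j,\mathcal Z_k)\lesssim\langle j-k\rangle^{2H-2}$ and $\rho(\mathring{\mathcal Z}_j,\mathring{\mathcal Z}_k)\lesssim\langle j-k\rangle^{2H-4}$.*

(ii) *We have $\rho(\mathcal X_j,X_t-\mu_j)\lesssim a^h\langle j-t/a\rangle^{2h-1}$. If $I\supset I_j$, then $\mu_I-\mu_j$ is orthogonal to $\mathcal X_j$.*

(iii) *We have $\rho(\mathcal Z_j,Z_t)\lesssim a^{1-H}$ and $\rho(\mathring{\mathcal Z}_j,Z_t)\lesssim a^H$.*

**Proof.** Let $W$ be an fbm on $\mathbb R$ with parameter $\gamma\in\{h,H\}$. Let $A=\int W\,d\varphi$ have unit variance, where $\varphi$ is a signed measure on $I_j$ of mass zero. For $g\in C^2(I_j)$, we claim that
$$\Big|\int g\,d\varphi\Big|\lesssim a^{-\gamma}\big(a\|g'\|_\infty+a^2\|g''\|_\infty\big),\tag{8}$$
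and that the first term can be dropped if $\varphi$ annihilates affine functions.

By scaling, take $I_j=[0,1]$. Subtract from $g$ its value, or its tangent, at $0$. Extend the result to $\mathbb R$ with a controlled Sobolev norm of order two. Parseval's identity and the Cauchy–Schwarz inequality give (8), because $\int|\hat\varphi(\omega)|^2|\omega|^{-1-2\gamma}d\omega\asymp1$.

Claim (i) is trivial for $|j-k|\le1$. Otherwise, apply (8) in each variable to the covariance $-\frac12\iint|s-s'|^{2\gamma}\varphi(ds)\varphi'(ds')$.

For (ii), identity (7) gives, for every $I\supset I_j$,
$$\mathbb E[A(X_t-\mu_I)]=-\tfrac12\int|t-s|^{2h}\varphi(ds).$$
The right side does not depend on $I$, which proves the orthogonality. If $t$ is at distance at least $a$ from $I_j$, apply (8). Otherwise use $\|X_t-\mu_j\|_2\lesssim a^h$.

For (iii), write $Z_t=Z_t-Z_0$. Move each of the two times by at most $3a$, so that it lies at distance at least $a$ from $I_j$. This costs $O(a^H)$. Then apply (8). ∎

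**Lemma 2** (*Decorrelation*). *Let $P,P'$ be centered polynomials of bounded degree and variance in Gaussian spaces $\mathcal A,\mathcal A'$. Let $U=(U_i)$ be a vector of bounded dimension and variance, jointly Gaussian with these spaces. Let $g$ and its derivatives be bounded by fixed polynomials. With $\rho=\max_i\rho(\mathcal A,U_i)$ and $\rho'=\max_i\rho(\mathcal A',U_i)$,*
$$|\mathbb E[Pg(U)]|\lesssim\rho,\qquad |\mathbb E[PP'g(U)]|\lesssim\rho(\mathcal A,\mathcal A')+\rho\rho'.$$
*The same holds if $P$ and $P'$ also depend on disjoint sets of the $\varepsilon_i$.*

**Proof.** Integrate out the $\varepsilon_i$ first. By linearity, we may take multiple Wiener integrals $P=\mathcal I_r(f)$ and $P'=\mathcal I_s(f')$ with $r,s\ge1$.

We use two standard formulas [14, Chapter 1]. The product $PP'$ is a linear combination of the $\mathcal I_{r+s-2k}(f\otimes_kf')$, $0\le k\le r\wedge s$. Moreover, for any kernel $f''$ of order $m$,
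$$\mathbb E[\mathcal I_m(f'')g(U)]=\sum_{i_1,\dots,i_m}\langle f'',U_{i_1}\otimes\dots\otimes U_{i_m}\rangle\,\mathbb E[\partial_{i_1\dots i_m}g(U)].$$
This gives the first bound. It also bounds the term $k=0$ of the product by $C\rho^r\rho'^s$. For $k\ge1$, use $\|f\otimes_kf'\|\le\rho(\mathcal A,\mathcal A')^k\|f\|\|f'\|$. ∎

**Lemma 3** (*Averaging over windows*). *If $g$ is regular and $P_I$ is a local polynomial on the windows, then*
$$\Big\|\ell\sum_Ig(\mu_I,z_I)(P_I-\mathbb EP_I)\Big\|_2\lesssim\ell^{1-H}.$$
*If $P_I$ depends on $Z$ only through $\mathring Z^I$, the bound improves to $\ell^{1/2}$.*

**Proof.** Apply Lemma 2 to windows $j\neq k$, with $U=(\mu_j,z_j,\mu_k,z_k)$. In the second case, take $\mathcal A=\mathcal X_j\oplus\mathring{\mathcal Z}_j$. Since $X_0=0$, Lemma 1 gives
$$\rho^2\lesssim\ell^{2h}\big(\langle j-k\rangle^{4h-2}+\langle j\rangle^{4h-2}\big)+\ell^{2H}\lesssim\langle j-k\rangle^{2h-2}+\langle j\rangle^{2h-2}+\ell,$$
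and symmetrically for $\rho'$. Together with Lemma 1(i), this bounds the sum of all product moments by $C/\ell$.

In the first case, take $\mathcal A=\mathcal X_j\oplus\mathcal Z_j$. The additional terms are $\langle j-k\rangle^{2H-2}+\ell^{2-2H}$, and their sum is at most $C\ell^{-2H}$. ∎

Now fix a window $I$ and number its blocks $j=0,\dots,M-1$. Put $\xi_j=\ell^{-h}(\mu_j-\mu_I)$. A *noise* is a variable
$$N=M^{-1/2}\sum_jb_j\,\xi_j^kP_j,$$
where $k$ is bounded and $P_j$ is a centered local polynomial on block $j$ that does not involve $Z$.

**Lemma 4** (*Averaging inside a window*).

(i) *If the weights $b_j=O(1)$ are functions of $Z$, then $N=O(1)$.*

(ii) *Let the weights be deterministic and bounded. Let $G$ be a product of a bounded number of values $X^I_{s_i}$. Then $|\mathbb E[NG]|\lesssim M^{h-1/2}$.*

(iii) *If $N'$ is a second such noise, carried by blocks at distance $\gtrsim\ell$ from those of $N$, then $|\mathbb E[NN'G]|\lesssim M^{2h-1}$.*

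**Proof.** Lemma 1(ii) gives
$$\rho(\mathcal X_j,\xi_j)=0,\qquad \rho(\mathcal X_j,\xi_{j'})\lesssim M^{-h}\langle j-j'\rangle^{2h-1},\qquad \rho(\mathcal X_j,X^I_s)\lesssim M^{-h}\langle j-Ms\rangle^{2h-1}.$$
By Lemma 2, $|\mathbb E[\xi_j^kP_j\,\xi_{j'}^kP_{j'}]|\lesssim\langle j-j'\rangle^{2h-2}$, which is summable. For deterministic weights, it follows that $\|N\|_2^2\lesssim M^{-1}\sum_jb_j^2$.

The same bound holds for every $\|N\|_r^2$. Indeed, $\mathbb E[N\mid X]$ is a Gaussian polynomial of bounded degree, so hypercontractivity applies. Given $X$, the remainder is a sum of independent centered variables, so the Marcinkiewicz–Zygmund inequality applies. Conditioning on $Z$ now proves (i).

Put $\rho_j=M^{h-1}+M^{-h}\sum_i\langle j-Ms_i\rangle^{2h-1}$, so that $\sum_j\rho_j\lesssim M^h$. By Lemma 2, block $j$ contributes at most $CM^{-1/2}\rho_j$ in (ii). In (iii), the pair $(j,j')$ contributes at most $CM^{-1}(M^{2h-2}+\rho_j\rho_{j'})$. Summing gives both claims. ∎

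### 5.3. The regression equation

A *block polynomial* is a finite sum $W_j(z)=\sum_ac_a(\mu_j,z)P_{a,j}$. Here the $c_a$ are regular, and the $P_{a,j}$ are local polynomials on block $j$ that do not involve $Z$. Its *frozen mean* is the function $\sum_ac_a(x,z)\mathbb EP_{a,j}$, obtained by treating the levels as constants. We call $W_j$ centered if this function vanishes. In that case all $P_{a,j}$ may be taken centered.

**Lemma 5.** *There are a regular function $\Gamma$, independent of $\ell$, and centered block polynomials $e_j,e_j'$ such that*
$$\delta^{-2h}q_j=\Gamma(m_j,z_j)+e_j(z_j)+\delta^{H-h}(\nabla Z^j)\,e'_j(z_j)+O(\delta^{1/2}).\tag{9}$$
*Moreover, $(\partial_2\Gamma)(F(x,z),z)-2A_hJ(x,z)$ is $\delta^h$ times a regular function.*

**Proof.** Let $m_j(z)$ and $d_j(z)$ be obtained by replacing $Z$ with the constant $z$ in (3), keeping $X$ and the $\varepsilon_i$.

On a sampling interval in block $j$, consider the logarithm of the average of $\exp F(\mu_j+sX^j,z)$ as a function of $s$. Its derivative of order $r\ge1$ is bounded by $C_r\sup|X^j|^r$. At $s=0$, this derivative is a polynomial in averages of powers of $X^j$, with coefficients that are regular functions of $(\mu_j,z)$. Also, half-block means of the $\varepsilon_i$ are $O((n\delta)^{-1/2})=O(\delta^h)$. Taylor's formula at $s=\delta^h$ therefore gives block polynomials $W_j,W_j',W_j''$ with
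$$m_j(z)=F(\mu_j,z)+\delta^hW_j(z)+O(\delta),\qquad \delta^{-h}d_j(z)=W'_j(z)+O(\delta),\tag{10}$$
$$W_j'=W_j^0+\delta^hW_j'',\qquad W^0_j(z)=F_x(\mu_j,z)\nabla X^j+\bar\varepsilon_j .$$
Here $\bar\varepsilon_j=O(1)$ is centered and independent of $X$.

Next we restore $Z$ along the path $z_j+s(Z-z_j)$, $s\in[0,1]$. The derivative of (3) in $s$ is an average of $F_z\cdot(Z_t-z_j)$ with weights $1+O(\delta^h)$. Along this path, $F_z=F_z(\mu_j,z_j)+O(\delta^h)$. Hence
$$m_j=m_j(z_j)+O(\delta^H),\qquad d_j=d_j(z_j)+\delta^HF_z(\mu_j,z_j)\nabla Z^j+O(\delta^{H+h}).$$
Put $e'_j=2F_zW_j^0$, which is centered. Since $H$ and $2(H-h)$ exceed $1/2$,
$$\delta^{-2h}q_j=W_j'(z_j)^2+\delta^{H-h}(\nabla Z^j)e_j'(z_j)+O(\delta^{1/2}).$$

By Assumption C, the change of coordinates $(x,z)\mapsto(F(x,z),z)$ and its inverse preserve regular functions. Let $g_0$ be the frozen mean of $(W_j')^2$ in the new coordinates. Then
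$$g_0(F(x,z),z)=A_hF_x^2+\mathbb E\bar\varepsilon_j^2+\delta^h\times\text{regular}.\tag{11}$$

For regular $g$, the variable $g(m_j,z_j)$ equals, up to $O(\delta^{1/2})$, the value at $z=z_j$ of the block polynomial
$$\sum_{r=0}^p\frac{\delta^{rh}}{r!}\,\partial_1^rg(F(\mu_j,z),z)\,W_j(z)^r.\tag{12}$$
In the new coordinates, the frozen mean of (12) is $(\mathrm{Id}+\delta^h\mathcal D)g$, where $\mathcal D$ is a differential operator with regular coefficients. Define
$$\Gamma=\sum_{r=0}^p(-\delta^h\mathcal D)^rg_0 .$$
Then $|(\mathrm{Id}+\delta^h\mathcal D)\Gamma-g_0|\lesssim\delta^{(p+1)h}$. Take $e_j$ to be $(W_j')^2$ minus (12) with $g=\Gamma$, recentered by its frozen mean. This proves (9).

Finally, $\Gamma$ also satisfies (11). Differentiate that identity in $x$ and in $z$. Up to $\delta^h$ times regular functions, we get $\partial_1\Gamma=2A_hF_{xx}$ and $F_z\partial_1\Gamma+\partial_2\Gamma=2A_hF_xF_{xz}$. The last assertion follows. ∎

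### 5.4. The regressors

Fix a window $I$. Write $(x,z)=(\mu_I,z_I)$, $v=F(x,z)$ and $\bar m_j=\ell^{-h}(m_j(z)-v)$.

**Lemma 6.** *For $0\le k\le p$, there are polynomials $\pi_k(s)=\sum_ic_{ki}(x,z)s^i$ of bounded degree, with $\pi_0=1$, that have the following properties.*

(i) *The $c_{ki}$ are regular and do not depend on $\ell$. The functions $\delta^{-(k-i)h}c_{ki}$, for $i<k$, and $\delta^{-h}(c_{kk}-F_x^k)$ are regular. In particular, $\tilde\pi_k(s)=\ell^{-kh}\pi_k(\ell^hs)$ has regular coefficients.*

(ii) *Let $w(u)$ be one of $1,u,Z^I_u,uZ^I_u,\mathring Z^I_u$. On a cell or a half-window, the average of $w(u_j)\bar m_j^k$ over the blocks equals the average of $w(u)\tilde\pi_k(X^I_u)$ over $u$, up to $O(\ell^{1/2})$.*

**Proof.** Expand the first formula of (10) in $\mu_j-x=\ell^h\xi_j$. This gives
$$m_j(z)-v=\Lambda_j(\ell^h\xi_j)+O(\ell^{3/2}),\qquad \Lambda_j(s)=f(s)+\delta^h\sum_af_a(s)P_{a,j}.$$
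The polynomials $f$ and $f_a$ have coefficients that are regular in $(x,z)$ and independent of $\ell$. Moreover, $f(0)=0$ and $f'(0)=F_x$. Treating $x,z,s$ as constants, define
$$\pi_k(s)=\exp\big(-\tfrac12\kappa\delta^{2h}\partial_s^2\big)\,\mathbb E[\Lambda_j(s)^k].$$
The exponential series is finite. Give degree one to both $s$ and $\delta^h$. Then every term of $\pi_k$ has degree at least $k$, and the terms free of $\delta^h$ form $f^k$. This proves (i).

Since $X^j_u$ is Gaussian with variance $\kappa$, we have $\mathbb E[\pi_k(s+\delta^hX^j_u)]=\mathbb E[\Lambda_j(s)^k]$ for all $s$. Consequently,
$$\ell^{-kh}\Lambda_j(\ell^h\xi_j)^k-\int_0^1\tilde\pi_k(\xi_j+M^{-h}X^j_u)\,du$$
is a finite sum of terms $c(x,z)\xi_j^iP_j$, with $c$ regular and $P_j$ centered. By Lemma 4(i), its average with weights $w(u_j)$ is $O(M^{-1/2})$.

The integral above is the average of $\tilde\pi_k(X^I)$ over block $j$. On that block, $w(u)-w(u_j)=O(M^{-H})$. Now (ii) follows from (6). ∎

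### 5.5. End of the proof

**Step 1: the first column.** In (9), expand the coefficients of $e_j$ and $e'_j$ around $(x,z)$, using $\mu_j-x=\ell^h\xi_j$ and $z_j-z=\ell^HZ^I_{u_j}$. The Taylor remainder is $O(\ell^{3/2})$. By Lemma 4(i) and (6), the terms that contain $Z^I$ or $\nabla Z^j$ have cell averages
$$O\big(M^{-1/2}(\ell^H+\delta^{H-h})\big)=O(\ell^{H+1/2}).$$
The cell averages of the other terms form a vector $\ell^HN^\pm$. Each entry of $N^\pm$ is a finite sum of noises multiplied by regular functions of $(x,z)$. These noises have deterministic weights and are carried by the corresponding cell.

Next,
$$\Gamma(m_j,z_j)=\big\{\Gamma(m_j,z)+\ell^Hu_jZ^I_1\,\partial_2\Gamma(m_j,z)\big\}+\ell^H\mathring Z^I_{u_j}\,\partial_2\Gamma(m_j(z),z)+O(\ell^{2H}).$$
Expand the braces in $m_j-v=O(\ell^h)$. Up to $O(\ell^{3/2})$, they form a linear combination of the last $2p+2$ entries of (4), with coefficients that do not depend on $j$. This combination disappears from the determinant.

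Let $\gamma_k=\partial_1^k\partial_2\Gamma(v,z)/k!$. By Taylor's formula and Lemma 6, the remaining term has cell averages $\ell^H(S^\pm+O(\ell^{1/2}))$, where $S^\pm$ is the vector of cell averages of
$$\mathring Z^I_u\sum_{k=0}^p\gamma_k\,\pi_k(\ell^hX^I_u).$$

**Step 2: the other columns.** Column operations replace $m_j$ by $\tilde m_j=\ell^{-h}(m_j-v)$ and produce a factor $\ell^{Kh}$. Restoring $Z$ as in Lemma 5 gives
$$m_j-m_j(z)=\ell^HF_z(x,z)Z^I_{u_j}+O(\ell^{H+h}+\delta^H).$$
Hence, by (6),
$$\tilde m_j^k=\bar m_j^k+k\eta F_z(x,z)Z^I_{u_j}\bar m_j^{k-1}+O(\ell^{1/2}).$$
Let $R^\pm$ be the matrix of cell averages of $\tilde\pi_k(X^I_u)$ and $u\tilde\pi_k(X^I_u)$, $0\le k\le p$. Define $\dot R^\pm$ in the same way, with $kF_zZ^I_u\tilde\pi_{k-1}(X_u^I)$ in place of $\tilde\pi_k(X_u^I)$. Lemma 6 and Hölder's inequality yield
$$\Delta_I^\pm=\delta^{2h}\ell^{H+Kh}\big\{\det(S^\pm+N^\pm,\ R^\pm+\eta\dot R^\pm)+O(\ell^{1/2})\big\}.$$
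Since $\eta^2\le\ell^{1/2}$, it follows that
$$\Delta_I^+\Delta_I^-=\delta^{4h}\ell^{2H+2Kh}\big\{T_0+\eta T_1+O(\ell^{1/2})\big\}.$$
Here $T_0=\prod_\pm\det(S^\pm+N^\pm,R^\pm)$, and $T_1$ collects the terms with exactly one column of $\dot R^+$ or $\dot R^-$.

**Step 3: averaging.** Both $T_0$ and $T_1$ are finite sums of local polynomials on $I$ multiplied by regular functions of $(x,z)$. The polynomials in $T_0$ involve $Z$ only through $\mathring Z^I$. By Lemma 3, we may replace $T_0$ and $T_1$ by their frozen means in the average over windows. The cost in $L^2$ is at most $C(\ell^{1/2}+\eta\ell^{1-H})\lesssim\ell^{1/2}$.

In the frozen mean of $T_0$, the terms with one noise are odd in $Z^I$ and vanish. By Fubini's theorem and Lemma 4(iii), the terms with two noises are bounded by $CM^{2h-1}\lesssim\ell^{1/2}$.

In the frozen mean of $\eta T_1$, the terms with zero or two noises are odd in $Z^I$ and vanish. By the independence of $Z$ and Lemma 4(ii), the terms with one noise are bounded by $C\eta M^{h-1/2}\lesssim\ell^{1/2}$.

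Only the frozen mean of $\det(S^+,R^+)\det(S^-,R^-)$ remains.

**Step 4: the main term.** Expand $\ell^{Kh}\det(S^\pm,R^\pm)$ by multilinearity, using $\pi_k(\ell^hX^I)=\sum_ic_{ki}\ell^{ih}(X^I)^i$. The result is a polynomial in $\ell^h$, whose coefficients are functionals of $(x,z,X^I,\mathring Z^I)$ that do not depend on $\ell$.

A term vanishes if the same power of $X^I$ occurs twice within one of the two groups of $p+1$ columns. So the lowest power is $\ell^{Kh}$, and its coefficient is
$$\Big(\sum_k\gamma_kc_{k0}\Big)\Big(\det(c_{ki})_{0\le k,i\le p}\Big)^2D_I^\pm=\big(2A_hJF_x^K+\delta^h\times\text{regular}\big)D_I^\pm,$$
by Lemmas 5 and 6(i). Here $D_I^\pm$ is $D^\pm$ computed from $(X^I,\mathring Z^I)$. These determinants are unchanged when a constant is added to $X$ or an affine function to $Z$. Thus $(D_I^+,D_I^-)$ has the law of $(D^+,D^-)$.

The remaining frozen mean is therefore a finite sum $\sum_{i\ge0}\ell^{ih}g_i(x,z)$, with regular $g_i$ that do not depend on $\ell$. Its leading coefficient is
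$$4A_h^2\,\mathbb E[D^+D^-]\,J^2F_x^{2K}+\delta^h\times\text{regular}.$$

**Step 5: from sums to integrals.** For regular $g$, let $g^\flat=\sum_{k=0}^p(-\kappa\ell^{2h}\partial_x^2/2)^kg/k!$. The average of $g^\flat(X_t,Z_t)$ over $I$ is
$$\sum_{i=0}^p\frac{\ell^{ih}}{i!}\,\partial_x^ig^\flat(x,z)\int_0^1(X^I_u)^i\,du+O(\ell^{1/2}).$$
The frozen mean of this sum is $g(x,z)+O(\ell^{(p+1)h})$. By Lemma 3,
$$\Big\|\ell\sum_Ig(\mu_I,z_I)-\int_0^1g^\flat(X_t,Z_t)\,dt\Big\|_2\lesssim\ell^{1/2}.$$
Apply this to each $g_i$, collect powers of $\ell^h$, and put those above $p$ into the remainder. This proves the assertions on $Q_\delta$.

**Step 6: the first energy level.** Step 2 and Lemma 6 give
$$\ell^{-h}d_I=\sum_{i\ge1}c_{1i}\,\ell^{(i-1)h}\,\nabla\big((X^I)^i\big)+\eta F_z\nabla Z^I+O(\ell^{1/2}).$$
Square this identity. The term linear in $\eta$ has frozen mean zero, and $c_{11}=F_x+O(\delta^h)$. Lemma 3 and Step 5 then give the assertions on $V$. ∎

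## 6. Proof of Theorem 1

All statements in probability below are uniform over $\Theta$.

For $t>0$, the pair $(X_t,Z_t)$ has a density. Under Assumptions A and B, the two integrals in Proposition 2 are therefore almost surely positive. Their laws are weakly continuous in $\theta$. By compactness and the portmanteau theorem, their inverses are bounded in probability.

The link (5) produces the same data and the same integrals as $F$, unless $(X,Z)$ leaves $[-R,R]^2$. That event has arbitrarily small probability for large $R$. Hence the expansions of Proposition 2 may be used with remainders $O_{\mathbb P}(\ell^{1/2})$. As $n\to\infty$, the variables $\alpha_i$, $\beta_i$, $1/\alpha_0$ and, by Proposition 1, $1/\beta_0$ are $O_{\mathbb P}(1)$.

**The scales.** Put $\delta_n=n^{-1/(2h+1)}$ and $\ell_n=\delta_n^{1/(2H+1)}=v_n(h,H)^2$. Since $\delta_n\le n^{-2/3}\lesssim\ell_0^{2H+1}$, the expansions hold at $\ell_0$ and $2\ell_0$. Thus $h_0-h=O_{\mathbb P}(n^{-h/5})$.

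With probability tending to one, $\hat\delta$ is then one of the boundedly many dyadic numbers in $[\delta_n/8,8\delta_n]$. Applying Proposition 2 to each of them gives $H_0-H=O_{\mathbb P}(n^{-h/5})$. It follows that $\hat\ell\in[\ell_n/8,8\ell_n]$ with probability tending to one. By a union bound, we may argue with deterministic scales $\delta\asymp\delta_n$ and $\ell\asymp\ell_n$.

**The extrapolation.** Let $s_*=2H+2Kh$. Let $(s,k)$ be possibly random, with $e=|s-s_*|+|k-h|=o_{\mathbb P}(1)$. The filter multiplies $\ell^{s_*+ih}$ by
$$\varphi_i=\prod_{i'=1}^p\big(2^{s_*+ih}-2^{s+i'k}\big).$$
For small $e$, we have $|\varphi_i|\lesssim e$ when $1\le i\le p$, while $|\varphi_0|$ is bounded away from zero. Therefore, for $\ell'\in\{\ell,2\ell\}$,
$$(Q_\delta)_{s,k}(\ell')=\delta^{4h}(\ell')^{s_*}\big\{\beta_0\varphi_0+O_{\mathbb P}(e\ell^h+\ell^{1/2})\big\}.$$
This gives $\mathsf R(Q_\delta;s,k)=H+Kh+O_{\mathbb P}(e\ell^h+\ell^{1/2})$. The same argument applies to $V$ with $s_*=2h$.

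The errors $e_i=|h_i-h|+|H_i-H|$ thus satisfy $e_{i+1}=O_{\mathbb P}(e_i\ell^h+\ell^{1/2})$. Since $ph\ge1/2$, we obtain $e_p=O_{\mathbb P}(\ell_n^{1/2})=O_{\mathbb P}(v_n)$. The bound $|\widehat H_n-H|\le1/2$ covers any finite set of values of $n$. ∎

## 7. Proof of Theorem 2

Let $\mathfrak H$ be the Cameron–Martin space of $X$ on $[0,1]$. Let $\alpha=h+1/2$, and let $\mathcal W^\alpha$ be the $L^2$-Sobolev space of order $\alpha$ on $(0,1)$. The spectral representation of fbm and Sobolev interpolation give
$$\|f-f(0)\|_{\mathfrak H}\lesssim\|f\|_{\mathcal W^\alpha}\lesssim a^{-\alpha}\big(\|f\|_{L^2}+a\|f'\|_{L^2}\big),\qquad 0<a\le1.\tag{13}$$

### 7.1. Proof of Proposition 3

Fix a Borel set. Let $\Psi(v)$ be the probability that $Y^n$ belongs to it when $\log\sigma^2$ is the deterministic continuous path $v$. This is a smooth function of the $n$ log-variances of the returns. The corresponding scores are orthogonal and have variance $1/2$, so the gradient has Euclidean norm at most one. The derivative in a direction $f$ therefore satisfies
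$$|\Psi'(v)[f]|\le\sqrt n\,\min\big(\|f\|_\infty,\ e^{\max v-\min v}\|f\|_{L^2}\big).\tag{14}$$

For $s\in[0,1]$, let $Z^s=Z^0+s\phi$ and $v^s=F(X,Z^s)$. Put $G=F_z/F_x$ and $w=\phi\,G(X,Z^s)$. Let $\Pi_a$ denote linear interpolation on the grid of mesh $a$, and set $u=\Pi_\delta w$. Then
$$\frac d{ds}\mathbb E\Psi(v^s)=\mathbb E\,\Psi'(v^s)[F_xu]+\mathbb E\,\Psi'(v^s)[F_x(w-u)].\tag{15}$$

Condition on $(Z^0,Z^1)$. The first integrand is the derivative of $\Psi(F(X,Z^s))$ with respect to $X$ in the direction $u$. Moreover, $u$ is a smooth $\mathfrak H$-valued function of finitely many values of $X$. By Gaussian integration by parts, the first term equals $\mathbb E[\Psi(v^s)\operatorname{div}u]$. The divergence satisfies [14, Section 1.3]
$$\mathbb E[(\operatorname{div}u)^2]\le\mathbb E\|u\|^2_{\mathfrak H}+\mathbb E\|Du\|_{HS}^2 .$$
Here $Du$ is the operator $f\mapsto\Pi_\delta(\phi\,G_x(X,Z^s)f)$ on $\mathfrak H$. Let $X'$ be an independent copy of $X$, and put $\tilde w=\phi\,G_x(X,Z^s)X'$. Expanding $X'$ in an orthonormal basis of $\mathfrak H$ shows that
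$$\mathbb E\|Du\|_{HS}^2=\mathbb E\|\Pi_\delta\tilde w\|_{\mathfrak H}^2 .$$

Both $w$ and $\tilde w$ vanish at $0$. Since $G$ and $G_x$ are bounded and Lipschitz, their increments over times at most $a$ have $L^2$ norm at most $C\varpi_*(a)$, where
$$\varpi_*(a)=\varpi(a)+\varpi(1)a^h .$$
The function $\Pi_aw-\Pi_{2a}w$ is piecewise linear with mesh $a$, and each of its values has $L^2$ norm at most $C\varpi_*(a)$. By (13), its $\mathfrak H$-norm is at most $Ca^{-\alpha}\varpi_*(a)$ in $L^2$. The same holds for $\tilde w$, and for $\Pi_1$ with $a=1$. Summing over dyadic $a\ge\delta$ bounds the first term of (15) by $C\sum_aa^{-\alpha}\varpi_*(a)$.

For the second term, $F$ is Lipschitz, and the suprema of $|X|$ and $|Z^s|$ have uniformly Gaussian tails. By (14) and the Cauchy–Schwarz inequality, this term is at most $C\sqrt n\,\varpi_*(\delta)\lesssim\delta^{-\alpha}\varpi_*(\delta)$.

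Finally, $\sum_aa^{h-\alpha}\lesssim\delta^{-1/2}$. Integrating (15) in $s$ and taking the supremum over Borel sets completes the proof. ∎

### 7.2. The two hypotheses

Suppose first that $F$ satisfies Assumption C. Put $\ell=v_n(h,H)^2$ and $\epsilon=c_0\ell^{1/2}$, where $c_0>0$ is small. Then $\delta\asymp\ell^{2H+1}$. Write
$$Z_t=c_H\int_{\mathbb R}(e^{i\omega t}-1)\,|\omega|^{-H-1/2}\,W(d\omega),\tag{16}$$
where $W$ is a Hermitian white noise and $c_H$ is continuous in $H$.

Let $Z^0=Z$. Define $Z^1$ and $Z^2$ by multiplying the integrand by $\min(1,|\ell\omega|^{-\epsilon})$ and by $|\ell\omega|^{-\epsilon}$ respectively. Then $Z^2$ is $\lambda_n$ times a standard fbm with parameter $H'=H+\epsilon$, where $\lambda_n=\ell^{-\epsilon}c_H/c_{H'}\to1$. Thus $P^n_2$ is the law of the data under $(h,H',F^{\lambda_n})$.

**High frequencies.** For $\phi=Z^1-Z^0$,
$$\varpi(a)^2\lesssim\epsilon^2\int_{1/\ell}^\infty\min(1,a\omega)\,\omega^{-2H-1}\log^2(\ell\omega)\,d\omega\lesssim\epsilon^2\ell^{2H}\min(1,a/\ell).$$
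Proposition 3 gives
$$d_{TV}(P_0^n,P_1^n)\lesssim\epsilon\big(\ell^H\delta^{-1/2}+\ell^{H-1/2}\delta^{-h}\big)\lesssim\epsilon\ell^{-1/2}=c_0 .$$
We used $h(2H+1)\le H$, which holds because $h\le1/4$ and $H>1/2$.

**Low frequencies.** Let $f(\omega)\asymp|\omega|^{-2H'-1}$ be the spectral density of $Z^2$. The spectral density of $Z^1$ is $f(1+r)$, where
$$|r(\omega)|\le2\epsilon\,\big|\log|\ell\omega|\big|\,\mathbf 1_{|\omega|\le1/\ell}.$$
Fix finitely many times in $[0,1]$. Let $\mathcal E\subset L^2(f)$ be the span of the corresponding functions $e^{i\omega t}-1$, with orthonormal basis $(e_k)$. Relative to the covariance of $Z^2$ at these times, that of $Z^1$ is $\mathrm{Id}+T$. Here $T$ is multiplication by $r$ followed by projection on $\mathcal E$. Hence
$$\|T\|_{HS}^2\le\int r^2\sum_k|e_k|^2f\,d\omega .$$

A unit vector $e\in\mathcal E$ has the form $\omega\hat g(\omega)$, with $g$ supported in $[0,1]$. Write $g=g\zeta$, where $\zeta$ is a fixed smooth cutoff, so that $\hat g$ is a multiple of $\hat g*\hat\zeta$. The Cauchy–Schwarz inequality gives
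$$|\hat g(\omega)|^2\lesssim\int|\hat\zeta(\omega-\omega')|^2|\omega'|^{2H'-1}d\omega'\lesssim(1+|\omega|)^{2H'-1}.$$
Since $\sum_k|e_k(\omega)|^2$ is the supremum of $|e(\omega)|^2$ over unit vectors, we get $\sum_k|e_k|^2f\lesssim1+|\omega|^{1-2H'}$. Therefore $\|T\|_{HS}^2\lesssim\epsilon^2/\ell=c_0^2$.

For small $c_0$, the Kullback–Leibler divergence $\frac12(\operatorname{tr}T-\log\det(\mathrm{Id}+T))$ is at most $\|T\|_{HS}^2$. This bound does not depend on the chosen times. By Pinsker's inequality, the laws of $Z^1$ and $Z^2$ on $[0,1]$ are within $Cc_0$ in total variation. The same then holds for $P_1^n$ and $P_2^n$.

**Conclusion.** For a general $F$, choose $R$ such that $(X,Z^0)$ and $(X,Z^2)$ each leave $[-R,R]^2$ with probability at most $1/8$, for large $n$. Apply the preceding bounds to the link (5). For $c_0$ small enough,
$$d_{TV}(P_0^n,P_2^n)\le\tfrac14+Cc_0\le\tfrac12 .$$
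Every estimator thus has error at least $\epsilon/2$ with probability at least $1/4$ under one of the two hypotheses. Since $v_n(h,H')/v_n(h,H)\to1$, the theorem holds with $c=c_0/4$. ∎

## 8. Proof of Theorem 3

By (2), it suffices to show that the law of $X+\psi(Z)$ is continuous in $H$ for $d_{TV}$. Let $H$ range over a compact subset of $(1/2,1)$. Replacing $\psi$ by $\psi\circ\chi$ changes these laws by a uniformly small amount when $R$ is large. We may therefore assume that all derivatives of $\psi$ are bounded.

For $\Lambda\ge1$, let $Z^{(\Lambda)}$ be the part of (16) with $|\omega|\le\Lambda$, using the same $W$ for all $H$. Let $\mathcal L_{\Lambda,H}$ be the law of $X+\psi(Z^{(\Lambda)})$. For fixed $\Lambda$, the process $Z^{(\Lambda)}$ depends continuously on $H$, in probability, for the $C^1$ norm. By the Cameron–Martin theorem, the laws of $X+f$ and $X+g$ are within $\|f-g\|_{\mathfrak H}$ in total variation. Hence $\mathcal L_{\Lambda,H}$ is continuous in $H$.

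We claim that
$$d_{TV}(\mathcal L_{\Lambda,H},\mathcal L_{2\Lambda,H})\lesssim\Lambda^{1/2-2(H-h)}+\Lambda^{-1/4}.\tag{17}$$

Let $\Psi$ be a smooth function of finitely many values of a path, with bounded derivatives and $|\Psi|\le1$. Put $\bar\Psi(f)=\mathbb E\Psi(X+f)$. Gaussian integration by parts gives
$$|\bar\Psi'(f)[k_1]|\le\|k_1\|_{\mathfrak H},\qquad |\bar\Psi''(f)[k_2]|\le\sqrt2\,\|k_2\|_{\mathfrak H\otimes\mathfrak H}.$$

The process $U=Z^{(2\Lambda)}-Z^{(\Lambda)}$ is independent of $Z^{(\Lambda)}$. Its covariance is
$$\mathcal C(t,t')=r(t-t')-r(t)-r(t')+r(0),\qquad r(t)=c_H^2\int_{\Lambda<|\omega|\le2\Lambda}e^{i\omega t}|\omega|^{-2H-1}d\omega .$$
For $i\le2$, we have $\|r^{(i)}\|_\infty\lesssim\Lambda^{i-2H}$ and $\|r^{(i)}\|_{L^2(\mathbb R)}\lesssim\Lambda^{i-2H-1/2}$.

Let $Z^s=Z^{(\Lambda)}+\sqrt s\,U$ and $g=\psi'(Z^s)$. Integration by parts with respect to $U$ gives
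$$\frac d{ds}\mathbb E\bar\Psi(\psi(Z^s))=\tfrac12\,\mathbb E\big\{\bar\Psi'(\psi(Z^s))[k_1]+\bar\Psi''(\psi(Z^s))[k_2]\big\},$$
where
$$k_1(t)=\psi''(Z^s_t)\,\mathcal C(t,t),\qquad k_2(t,t')=g(t)g(t')\,\mathcal C(t,t').$$
These kernels vanish when an argument is $0$. By (13), it suffices to bound their expected norms in $\mathcal W^\alpha$ and $\mathcal W^\alpha\otimes\mathcal W^\alpha$. The time derivative of $Z^s$ is $O(\Lambda^{1-H})$, and $\alpha\le3/4$. There are three contributions.

- For $k_1$, inequality (13) with $a=1/\Lambda$ gives $C\Lambda^{\alpha-2H}\lesssim\Lambda^{-1/4}$.
- For the parts of $k_2$ containing $r(t-t')$, $r(t)$ or $r(t')$, apply (13) in each variable with $a=1/\Lambda$. The $L^2$ bounds on $r^{(i)}$ give $C\Lambda^{2\alpha-2H-1/2}=C\Lambda^{1/2-2(H-h)}$.
- For $r(0)\,g\otimes g$, apply (13) to $g$ with $a=\Lambda^{H-1}$. This gives $C\Lambda^{2\alpha(1-H)-2H}\lesssim\Lambda^{-1/4}$.

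Integrating in $s$ and taking the supremum over $\Psi$ proves (17).

Since $H-h>1/4$, the laws $\mathcal L_{2^k,H}$ converge in total variation, uniformly in $H$. Their finite-dimensional distributions identify the limit as the law of $X+\psi(Z)$, which is therefore continuous in $H$.

Finally, an estimator consistent at two distinct values of $H$ would force the two laws to be at total variation distance one. By continuity, this is impossible for nearby values. ∎
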